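\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,bm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\priceset}{\mathcal{P}}
\newcommand{\pmax}{\overline{p}}
\newcommand{\pimin}{\underline{\pi}}
\newcommand{\costrange}{[\underline{c},\overline{c}]}
\newcommand{\Est}{\widetilde{R}^T}
\newcommand{\Pess}{\overline{R}^T}

\title{Regulation of Algorithmic Collusion, Simplified:\\
A Short Proof for the Pessimistic Regret Audit}
\author{Claude}
\date{Autonomous unpublished manuscript}

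\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sample complexity theorem of \citet{hwz} for
auditing a seller's pessimistic calibrated regret. The seller's unknown cost is
removed by a deterministic inequality. One application of Markov's inequality
then shows both that low-regret sellers pass and that high-regret sellers fail.
The proof is self-contained and covers adaptive sellers and demand.

As printed, the theorem has an error in a constant, and we give a
counterexample. Our proof establishes both natural corrections: the printed
number of rounds suffices if the audit's error margin is halved, and $9/4$ times
that number suffices if the audit is left unchanged. The same argument gives an
audit whose sample complexity, up to a logarithm, is linear instead of quadratic
in the number of prices and in the inverse exploration probability.
\end{abstract}

\section{Introduction}

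Pricing algorithms can learn to sustain high prices without exchanging any
messages \citep{calvano}. This is a problem for antitrust law, which relies on
evidence of an agreement \citep{harrington}. \citet{hlz} suggest that a
regulator examine the data that an algorithm logs, and require the data to
certify low \emph{calibrated regret}: no systematic replacement of the seller's
prices by other prices would have earned her much more.

\citet{hwz} extend this audit to algorithms that give some prices probability
zero. The demand at those prices is never observed, so their audit tests the
\emph{pessimistic} regret, which resolves the missing data against the seller.
Their main result (Theorem~4.1) bounds the number of rounds after which the audit
separates pessimistic regret at most $r$ from pessimistic regret at least $2r$,
although the regulator does not know the seller's cost. This paper gives a
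simpler proof of that result.

\subsection{Our Contributions}

\subsubsection{A Simpler Proof}

The original proof applies Azuma's inequality to estimated regrets at a
\emph{fixed} cost. The audit, however, chooses a cost after seeing the data. The
passing and failing guarantees therefore get separate probabilistic arguments.
The second one carries a quantifier over costs through a union bound over pairs
of prices, and removes it by a further union bound over the ends of the cost
range.

We remove the cost first. At every cost, the regret is a Lipschitz function of
one matrix of average demands, and this matrix does not involve the cost
(Lemma~\ref{lem:matrix}). It remains to estimate the matrix, for which Markov's
inequality and $e^u\le 1+u+u^2$ (for $u\le1$) suffice
(Lemma~\ref{lem:uniform}). The result is a single event on which the estimated
regret is within half the audit's margin of the pessimistic regret at all costs.
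On that event each guarantee takes one line. The argument needs no treatment of a
random cost, no reduction to endpoints, and no quoted martingale inequality.

The proof also allows price distributions that depend on earlier prices, as those
of a learning algorithm do. The original concentration lemma (Lemma~B.4 of
\citealp{hwz}) conditions on the whole sequence of distributions. This is
harmless when the sequence is fixed in advance, but in general it changes the law
of the prices.

\subsubsection{A Corrected Constant}

Write $T_0$ for the number of rounds in the printed theorem and $\delta^T$ for
the margin that the audit adds to its estimate. The original proof uses
$\delta^T\le r/2$. The hypothesis $T\ge T_0$ gives only $\delta^T\le r$, so that
proof needs $T\ge4T_0$. The printed passing guarantee is in fact false at $T=T_0$
(Proposition~\ref{prop:counter}). Either the margin or the number of rounds has
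to change, and Theorem~\ref{thm:main} covers both choices; see
Table~\ref{tab:constants}. The failing guarantee holds as printed.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Statement} & \textbf{Margin} & \textbf{Rounds for the passing guarantee}\\
\hline
as printed in \citet{hwz} & $\delta^T$ & $T_0$ (false)\\ \hline
as needed by their proof & $\delta^T$ & $4T_0$\\ \hline
Theorem~\ref{thm:main} with $\theta=1$ & $\delta^T$ & $9T_0/4$\\ \hline
Theorem~\ref{thm:main} with $\theta=1/2$ & $\delta^T/2$ & $T_0$\\ \hline
\end{tabular}
\caption{Versions of the sample complexity theorem}
\label{tab:constants}
\end{table}

\subsubsection{Fewer Rounds}

\citet{hwz} ask whether their sample complexity can be improved. With $k$ prices
and minimum positive probability $\pimin$, their bound grows like
$k^2/\pimin^2$, up to a logarithm. Changing one parameter in our proof reduces
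this to $k/\pimin$, provided that the regulator announces the minimum probability
in advance (Corollary~\ref{cor:linear}).

\subsection{Related Work}

\paragraph{Regulation of Algorithmic Collusion}
The closest work is the proof in Appendix~B.5 of \citet{hwz}, which builds on the
full-support analysis of \citet{hlz}. We know of no other proof of the theorem.
The model, the estimator, the decomposition over pairs of prices, and the
allocation that attains the pessimistic regret (their Lemma~B.3) all come from
\citet{hwz}; we reprove what we use. Both papers draw on \citet{nst}, who exploit
the linearity of the gain from a deviation in the agent's private parameter.
\citet{survey} surveys the area. \citet[Appendix~A.3]{banerjee} reports a
simulation in which the margin of such an audit exceeds the estimated regret by
four orders of magnitude.

\paragraph{Concentration for Propensity Scores}
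Our probabilistic step uses a standard technique, the exponential moment method
of \citet{freedman}. We follow \citet[Theorem~1 and Lemma~1]{blls}, who fix the
parameter in advance, leave the variance random, and apply the result to
propensity scores. Working with a quadratic polynomial in place of the
exponential, so that the probability bound needs no bound on the increments, is a
device of \citet{catoni}. Splitting calibrated regret into rows whose weights sum
to one is familiar from \citet{bm}. Related martingale methods are used by
\citet{hp} to bound the swap regret of a bandit algorithm and by \citet{gbj} to
detect departures from equilibrium. Our contribution is to apply the technique to
a cost-free matrix, in a way that yields the whole theorem with its
data-dependent margin.

\subsection{Limitations}

We treat only the sample complexity theorem of \citet{hwz}, and not their results
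on aggregated price distributions or on manipulation. We assume that prices and
costs lie between zero and the highest price. The original proof uses this
implicitly when it bounds the increments. We do not claim that our bounds are
optimal.

\section{Preliminaries}\label{sec:prelim}

We follow one seller for $T$ rounds. Her prices come from a set
$\priceset\subset[0,\infty)$ with $k\ge2$ elements and maximum
$\pmax$.\footnote{With one price, the true and estimated regrets are zero and the
theorem is immediate.} Her cost $c_0$ lies in a known interval
$\costrange\subseteq[0,\pmax]$. An \emph{allocation} is a non-increasing function
from $\priceset$ to $[0,1]$.

In round $t$ the seller chooses a distribution $\pi^t$ on $\priceset$, and the
market (including her competitors) determines an allocation $x^t$. Both may
depend arbitrarily on the past. She then posts a price $p^t$ drawn from $\pi^t$.
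Formally, if $\mathcal F^t$ is generated by the earlier rounds together with
$\pi^t$ and $x^t$, then $p^t$ has law $\pi^t$ given $\mathcal F^t$. The regulator
sees the \emph{transcript} $\{x^t(p^t),p^t,\pi^t\}_{t=1}^T$. Let $C^t$ be the
support of $\pi^t$, and put
\[
m^t=\min_{p\in C^t}\pi^t(p),\qquad \pimin=\min_{t\le T}m^t,\qquad
w^t=\frac1{m^t}-1,\qquad w=\frac1T\sum_{t=1}^Tw^t .
\]

\begin{definition}[Calibrated regret]
For a sequence $\bm y=\{y^t\}_{t=1}^T$ of non-negative functions on $\priceset$,
the \emph{demand matrix} is $A_{p,q}(\bm y)=\frac1T\sum_t\pi^t(p)y^t(q)$. The
\emph{calibrated regret} at cost $c$ is
\begin{equation}\label{eq:regret}
R^T(c,\bm y)=\max_{\sigma:\priceset\to\priceset}\ \sum_{p\in\priceset}
\Big[(\sigma(p)-c)A_{p,\sigma(p)}(\bm y)-(p-c)A_{p,p}(\bm y)\Big].
\end{equation}
\end{definition}

\begin{definition}[Pessimistic regret]
A sequence $\bm y$ of allocations is \emph{indistinguishable} from the true
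sequence if $y^t=x^t$ on $C^t$ for every $t$. The \emph{pessimistic regret}
$\Pess(c)$ is the supremum of $R^T(c,\bm y)$ over all such $\bm y$. The
\emph{plausible cost} $c_*$ is a minimizer of $\Pess$ on $\costrange$.
\end{definition}

These are the definitions of \citet{hwz}, with the average over rounds taken
first.

\begin{remark}\label{rmk:range}
If every $y^t$ takes values in $[0,B]$ and $c\in[0,\pmax]$, then every utility
$(q-c)y^t(q)$ lies in $[-cB,(\pmax-c)B]$. Hence $0\le R^T(c,\bm y)\le\pmax B$,
where the lower bound comes from the identity map. In particular
$\Pess(c)\le\pmax$.
\end{remark}

\section{Testing Pessimistic Regret}\label{sec:test}

We first recall the audit of \citet{hwz}. Its parameters are a threshold $r>0$
and an error probability $\alpha\in(0,1)$; write $L=\log(2k^2/\alpha)$. We add a
multiplier $\theta$ on the margin, so that $\theta=1$ is their audit. Let
$\lfloor q\rfloor_t$ be the largest price in $C^t$ that is at most $q$, when there
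is one.

\begin{description}
\item[Step 1] Estimate the allocations by
\[
\hat x^t(q)=\begin{cases}
\mathbf 1\{p^t=\lfloor q\rfloor_t\}\;x^t(p^t)/\pi^t(p^t)
  &\text{if $\lfloor q\rfloor_t$ exists},\\
1&\text{otherwise}.
\end{cases}
\]
\item[Step 2] Estimate the regret at cost $c$ by $\Est(c)=R^T(c,\hat{\bm x})$.
\item[Step 3] Find a cost $\tilde c$ that minimizes $\Est$ on $\costrange$.
\item[Step 4] Pass the seller if and only if
$\Est(\tilde c)+\theta\delta^T\le2r$, where
\[
\delta^T=\frac{k\pmax}{T}\sqrt{2L\sum_{t=1}^T\Big(\frac1{m^t}+1\Big)^2}.
\]
\end{description}

\begin{theorem}[Theorem 4.1 of \citealp{hwz}, corrected]\label{thm:main}
Fix $T$, $r$, $\alpha$ and $\theta\ge1/2$, and let
\[
T_0=2L\Big(\frac{k\pmax}{r}\Big)^2\Big(\frac1{\pimin}+1\Big)^2 .
\]
With probability at least $1-\alpha$, both of the following hold:
\begin{enumerate}
\item if $T\ge(\theta+\frac12)^2\,T_0$ and $\Pess(c_0)\le r$, the seller passes;
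\item if $T\ge T_0$ and $\Pess(c_*)\ge2r$, the seller fails.
\end{enumerate}
\end{theorem}

The proofs for this section are in Appendix~\ref{sec:proofs}. When the
distributions and allocations are fixed in advance, the hypotheses of both parts
are deterministic, and the theorem says that the seller passes (or fails) with
probability at least $1-\alpha$. For an adaptive seller, $\pimin$ and $\Pess$ are
random, which is why the hypotheses appear inside the probability. Part~2 also
holds without the condition on $T$ (Remark~\ref{rmk:anyT}).

The printed theorem asserts part~1 with $\theta=1$ and $T\ge T_0$. The next
proposition rules this out.

\begin{proposition}\label{prop:counter}
There are instances with arbitrarily small $\alpha$ in which $T=T_0$ and
$\Pess(c_0)=r$, but the audit with $\theta=1$ fails the seller with probability
at least $1/2$.
\end{proposition}

\paragraph{An extension: Auditing with fewer rounds.}
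The estimate behind Theorem~\ref{thm:main} has a free parameter. Tuning it to an
announced minimum probability gives the following bound.

\begin{corollary}\label{cor:linear}
Fix $\pi_0\in(0,1]$ and $0<r\le\pmax$. Change Step~4 to pass the seller if and
only if $\pimin\ge\pi_0$ and $\Est(\tilde c)\le3r/2$. Suppose that
\[
T\ge\frac{32\,k\,\pmax^2L}{r^2\,\pi_0}.
\]
Then, with probability at least $1-\alpha$, the seller passes if $\pimin\ge\pi_0$
and $\Pess(c_0)\le r$, and she fails if $\Pess(c_*)\ge2r$.
\end{corollary}

\section{Conclusion}

The estimated regret depends on the transcript only through a $k\times k$ demand
matrix. One error bound for this matrix controls the regret at every cost, and
both guarantees of the audit follow from it. We leave open (a) the optimal
dependence of the sample complexity on $k$ and $\pimin$, and (b) whether the same
approach simplifies audits that do not have access to the price distributions.

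\appendix
\section{Omitted Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We use two lemmas. The first is deterministic and removes the cost. Let
$z^t(q)=x^t(\lfloor q\rfloor_t)$ if $\lfloor q\rfloor_t$ exists, and $z^t(q)=1$
otherwise. Let $E=A(\hat{\bm x})-A(\bm z)$.

\begin{lemma}\label{lem:matrix}
For every $c\in[0,\pmax]$ we have $\Pess(c)=R^T(c,\bm z)$ and
\[
|\Est(c)-\Pess(c)|\le
\pmax\,\max_\sigma\sum_p\big(|E_{p,\sigma(p)}|+|E_{p,p}|\big).
\]
\end{lemma}

\begin{proof}
Each $z^t$ is an allocation that agrees with $x^t$ on $C^t$. By monotonicity,
every indistinguishable $\bm y$ has $y^t\le z^t$. Thus $A(\bm y)\le A(\bm z)$
entrywise, with equality on the diagonal. A maximizer in \eqref{eq:regret} can be
chosen with $\sigma(p)\ge c$ for all $p$, because changing a value $\sigma(p)<c$
to $\pmax$ replaces a non-positive term by a non-negative one. For such a
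$\sigma$, replacing $\bm y$ by $\bm z$ cannot decrease the sum. This proves the
equality. The inequality follows from \eqref{eq:regret}, since $|q-c|\le\pmax$
for every price $q$ and $|\max f-\max g|\le\max|f-g|$.
\end{proof}

The second lemma contains all the probability in the argument.

\begin{lemma}\label{lem:uniform}
Fix a constant $\lambda>0$. With probability at least $1-\alpha$, if
$\lambda\le\pimin$, then
\[
|\Est(c)-\Pess(c)|<\pmax\Big(\frac{2kL}{\lambda T}+\lambda w\Big)
\qquad\text{for all }c\in[0,\pmax].
\]
\end{lemma}

We derive the theorem first and prove the lemma in Section~\ref{sec:uniform}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $r\le k\pmax$. Larger thresholds exceed every possible regret, and
Section~\ref{sec:large} disposes of them.

Let $\mu=\sqrt{2L/T}$. Then $\delta^T$ is $k\pmax\mu$ times the root mean square
of the numbers $w^t+2$, which lies between their mean and their maximum. So
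\begin{equation}\label{eq:margin}
k\pmax\mu\,(w+2)\ \le\ \delta^T\ \le\
k\pmax\mu\Big(\frac1{\pimin}+1\Big)=r\sqrt{T_0/T}.
\end{equation}
Work on the event of Lemma~\ref{lem:uniform} with $\lambda=\mu$. In both parts of
the theorem $T\ge T_0$, so the equality in \eqref{eq:margin} and $r\le k\pmax$
give $\mu\le\pimin$. Since $k\ge2$, we have $k+w\le k(w+2)/2$. Therefore
\[
|\Est(c)-\Pess(c)|<\pmax\mu\,(k+w)\le\delta^T/2
\qquad\text{for all }c\in\costrange .
\]
\begin{enumerate}
\item Here $(\theta+\frac12)\delta^T\le r$ by \eqref{eq:margin}, and the seller
passes because
\[
\Est(\tilde c)+\theta\delta^T\le\Est(c_0)+\theta\delta^T
<\Pess(c_0)+(\theta+\tfrac12)\delta^T\le2r .
\]
\item The seller fails because
$\Est(\tilde c)+\theta\delta^T>\Pess(\tilde c)\ge\Pess(c_*)\ge2r$.\qedhere
\end{enumerate}
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:uniform}}\label{sec:uniform}

\begin{proof}
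Write $E_{p,q}=\frac1T\sum_t\xi^t_{p,q}$, where
$\xi^t_{p,q}=\pi^t(p)\big(\hat x^t(q)-z^t(q)\big)$. Given $\mathcal F^t$, either
$\hat x^t(q)=z^t(q)=1$, or $\hat x^t(q)$ equals $z^t(q)/a$ with probability
$a=\pi^t(\lfloor q\rfloor_t)\ge m^t$ and is zero otherwise. In the second case
its mean is $z^t(q)$ and its variance is at most $1/a-1$. Hence
$|\xi^t_{p,q}|\le1/\pimin$, the conditional mean of $\xi^t_{p,q}$ is zero, and
its conditional variance $v^t_{p,q}$ satisfies
\[
v^t_{p,q}\le\pi^t(p)^2w^t,\qquad v^t_{p,p}\le\pi^t(p)\big(1-\pi^t(p)\big).
\]
If $\pi^t$ is a point mass, both bounds are zero; otherwise $w^t\ge1$. Either way,
\begin{equation}\label{eq:variance}
v^t_{p,q}+v^t_{p,p}\le\pi^t(p)\,w^t .
\end{equation}

Consider the $2k^2$ products
\[
Z^\pm_{p,q}=\prod_{t=1}^T
\frac{1\pm\lambda\xi^t_{p,q}+(\lambda\xi^t_{p,q})^2}{1+\lambda^2v^t_{p,q}} .
\]
The $t$-th factor is positive and has mean one given $\mathcal F^t$, so each
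product has mean one. By Markov's inequality, their sum is less than
$2k^2/\alpha=e^L$ with probability at least $1-\alpha$.

Suppose that this happens and that $\lambda\le\pimin$, so that
$|\lambda\xi^t_{p,q}|\le1$. Use $e^u\le1+u+u^2$ (valid for $u\le1$) in the
numerators and $1+u\le e^u$ in the denominators. This gives
$\exp\big(\pm\lambda TE_{p,q}-\lambda^2\sum_tv^t_{p,q}\big)\le Z^\pm_{p,q}<e^L$,
that is,
\begin{equation}\label{eq:entry}
\pm E_{p,q}<\frac{L}{\lambda T}+\frac\lambda T\sum_tv^t_{p,q}.
\end{equation}
By \eqref{eq:variance} and \eqref{eq:entry}, every $\sigma$ satisfies
\[
\sum_p\big(|E_{p,\sigma(p)}|+|E_{p,p}|\big)
<\frac{2kL}{\lambda T}+\frac\lambda T\sum_t\sum_p\pi^t(p)\,w^t
=\frac{2kL}{\lambda T}+\lambda w .
\]
Now apply Lemma~\ref{lem:matrix}.
\end{proof}

\subsubsection{Thresholds Above Every Possible Regret}\label{sec:large}

Let $r>k\pmax$. Part~2 is vacuous by Remark~\ref{rmk:range}. For part~1, put
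$s=r/(\theta+\frac12)\le r$. By \eqref{eq:margin}, the hypothesis gives
$\delta^T\le k\pmax\mu(1/\pimin+1)\le s$. Thus $\theta\delta^T\le r-s/2$, and it
suffices to show $\Est(c_0)\le r+s/2$. If $\mu\ge1/2$, Remark~\ref{rmk:range}
gives $\Est(c_0)\le\pmax/\pimin\le s$. If $\mu<1/2$, use Lemma~\ref{lem:uniform}
with the constant $\lambda=k\pmax\mu/s$. Then $\lambda\le\pimin$ and
$\lambda w\le1$, so $\Est(c_0)<\pmax+\mu s+\pmax\le r+s/2$. This completes the
proof of Theorem~\ref{thm:main}.\qed

\begin{remark}\label{rmk:anyT}
Part~2 holds for every $T$, because it uses only the one-sided bound
$\Pess(c)-\Est(c)<\delta^T/2$. If $\mu>1$, this bound follows from
$\delta^T/2>\pmax$ and Remark~\ref{rmk:range}. If $\mu\le1$, choose $\sigma$
optimal for $R^T(c,\bm z)$ with all $\sigma(p)\ge c$. Then
\[
\Pess(c)-\Est(c)\le\pmax\sum_p\big(\max\{-E_{p,\sigma(p)},0\}+|E_{p,p}|\big).
\]
So we need \eqref{eq:entry}, at $\lambda=\mu$, only with the minus sign or on the
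diagonal. These cases do not require $\mu\le\pimin$, since $-\xi^t_{p,q}\le1$ and
$|\xi^t_{p,p}|\le1$. Summing as before gives the bound.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
Let $\priceset=\{1,2\}$, $\costrange=[0,1]$ and $r=1/2$. In every round let
$x^t\equiv1$ and let $\pi^t$ be uniform. Then $\Pess(c)=1/2$ for every $c$, and
$T_0=1152\log(8/\alpha)$. Take any large odd $T$ and set $\alpha=8e^{-T/1152}$.
Now $T=T_0$ and $\delta^T=r$, so the seller passes only if
$\Est(\tilde c)\le1/2$.

Let $f$ be the fraction of rounds in which she posts price $2$. By symmetry,
$f>1/2$ with probability $1/2$. In that case the map $\sigma\equiv2$ shows that,
for every $c\in[0,1]$,
\[
\Est(c)\ge(2-c)f-(1-c)(1-f)=f+(1-c)(2f-1)>\tfrac12 .\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:linear}}

\begin{proof}
Work on the event of Lemma~\ref{lem:uniform} with
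$\lambda=r\pi_0/(4\pmax)\le\pi_0$. If $\pimin<\pi_0$, the seller fails and both
claims hold. Otherwise $w\le1/\pi_0$, and for all $c\in\costrange$,
\[
|\Est(c)-\Pess(c)|<\frac{8k\pmax^2L}{r\pi_0T}+\frac r4\le\frac r2 .
\]
Thus $\Pess(c_0)\le r$ implies $\Est(\tilde c)\le\Est(c_0)<3r/2$, and
$\Pess(c_*)\ge2r$ implies $\Est(\tilde c)>\Pess(\tilde c)-r/2\ge3r/2$.
\end{proof}

\end{document}
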